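\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Down to the parameter count:\\ fitting any incoherent data set with a shallow ReLU network}
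\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network with $d$ inputs and one hidden layer of $k$ units cannot fit arbitrary real labels on $n$ points through its hidden weights unless $kd\ge n$. Oymak and Soltanolkotabi observed numerically that on random inputs fitting becomes possible almost exactly at $kd=n$, and they noted that worst-case data might behave differently. The best bound we know of for ReLU networks on deterministic data is four times the parameter count. In this paper we show that the interpolation threshold is $kd=n$ for a large deterministic class of data sets, and that it can be reached efficiently. For every $\eps>0$ and every set of unit vectors in general position whose pairwise correlations are below a constant depending only on $\eps$, a ReLU network with $k\ge(1+\eps)\|X\|^2+6$ hidden units fits all labels. Here $X$ is the data matrix, and $\|X\|^2=n/d$ for isotropic data. The weights are found in polynomially many arithmetic operations, and the existence statement extends to softplus. The algorithm is a random walk on the weights, steered by a mean curvature flow in the space of preactivations. Coherent data can require twice as many parameters.
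\end{abstract}

\section{Introduction}
\subsection{Motivation}
How many parameters does a neural network need to fit its training data? Oymak and Soltanolkotabi \cite{OS} proved that gradient descent fits any labels on $n$ random points in $\R^d$, for $d\le n\lesssim d^2$, once the width $k$ obeys $kd\gtrsim n^2$ for softplus or $k\gtrsim n^4/d^3$ for ReLU. Their experiments show something much sharper. For both activations, the boundary between success and failure follows the curve $kd=n$, on which the number of unknowns equals the number of equations. They suggested that $kd>(1+\eps)n$ may be enough for random data, and left open whether worst-case data have a different transition.

Three questions lie behind this picture. Does an interpolating network exist so close to the parameter count? Can it be found efficiently? And for which data sets? The usual route to an interpolant is to linearize the network, and it cannot answer these questions. Linearization needs a base point with zero output, and the standard way to get one is to duplicate the hidden units, which wastes half of the parameters. Accordingly, published constructions use about $2n/d$ units for analytic activations \cite{ZZHSL,MT} and $4n/d$ units for ReLU \cite{BELM}.

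We answer the first two questions affirmatively for every isotropic data set in general position that has no strongly correlated pair of points. No randomness of the inputs is assumed, and $n$ may be anywhere from $d+1$ to exponential in $d$. When $n/d$ is bounded, our width exceeds the optimal one by a bounded number of units.

The main step is to construct weights at which the output vanishes on the training set while the Jacobian has full rank. We grow these weights from zero by a random walk. Each sample sees a diffusion of its own vector of preactivations, which has to end on the hypersurface where the output is zero. Running that hypersurface under mean curvature flow shows how to achieve this while suppressing only \emph{one} direction of motion per sample. The permutation symmetry of the hidden units spreads the suppressed directions evenly. We prove that an explicit Gaussian law on the weights then realizes all of the diffusions at once, essentially as long as there are more parameters than samples.

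\subsection{Model}
We use the model of \cite{OS}. For even $k$ and a matrix $W\in\R^{k\times d}$ with rows $w_\ell$, the network is
\[
x\mapsto f(x;W)=v^T\phi(Wx),
\]
where the first $k/2$ entries of $v$ equal $1$ and the others equal $-1$. There are no biases. Unless stated otherwise $\phi(z)=\max(0,z)$. The inputs $x_1,\dots,x_n\in\R^d$ are unit vectors and form the rows of $X$, and $f(W)\in\R^n$ is the vector of outputs on them. We assume $n>d$. The inputs are in \emph{general position} if any $d$ of them are linearly independent. Their \emph{coherence} is
\[
\mu(X)=\max_{i\ne j}|\ip{x_i}{x_j}|.
\]
Algorithms use exact real arithmetic, Gaussian draws and symmetric eigendecompositions. They may store finitely many constants that depend only on the accuracy parameters.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\otimes$ and $\odot$ denote the Kronecker and Hadamard products, and $A^{\odot2}=A\odot A$. The all-ones vector is $\one$, and $[m]=\{1,\dots,m\}$. For random vectors $z$ and $Z$, we let $d_{BL}(z,Z)$ be the supremum of $|\E\varphi(z)-\E\varphi(Z)|$ over $1$-Lipschitz functions with $|\varphi|\le1$.

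\section{Main results}
\subsection{Fitting ReLU networks at the parameter count}
\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $\mu_0>0$ with the following property. Let the rows of $X\in\R^{n\times d}$ be unit vectors in general position with $\mu(X)\le\mu_0$, and let $k$ be an even integer with
\begin{equation}\label{eq:width}
k\ \ge\ (1+\eps)\|X\|^2+6 .
\end{equation}
Then for every $y\in\R^n$ there is $W\in\R^{k\times d}$ with $f(W)=y$. A randomized algorithm finds such a $W$ with probability at least $1/2$, in time polynomial in $n$, $d$ and $k$.
\end{theorem}

The probability is over the algorithm's own draws, and it can be boosted by repetition. To interpret \eqref{eq:width}, note that $\|X\|^2\ge n/d$, with equality exactly when the data are isotropic, that is, $X^TX=\frac ndI$. For isotropic incoherent data in general position, fitting all labels is therefore
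\[
\text{impossible if }\ kd<n,\qquad\text{and possible in polynomial time if }\ (k-6)d\ge(1+\eps)n .
\]
The theorem covers highly structured inputs, such as small generic perturbations of equiangular tight frames or of mutually unbiased bases.

Since ReLU is homogeneous, the hypotheses may be checked after replacing each $x_i$ by $Ax_i/\|Ax_i\|$, for any invertible matrix $A$. By Forster's theorem \cite{For}, data in general position can always be made isotropic in this way. The only substantive assumption is thus that the data are incoherent once they are isotropic. Random inputs are one example.

\begin{corollary}\label{cor:random}
Fix $\eps\in(0,1)$. Let the inputs be i.i.d.\ uniform on the unit sphere, with $d\to\infty$ and $d<n\le e^{o(d)}$. With probability tending to one, the conclusions of Theorem \ref{thm:main} hold for every even $k\ge(1+\eps)n/d+6$.
\end{corollary}

\subsection{Smooth activations and gradient descent}
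The existence statement carries over to softplus, GELU, SiLU and similar activations.

\begin{corollary}\label{cor:smooth}
In the setting of Theorem \ref{thm:main}, let $\phi$ be any continuous activation with $\sup_z|\phi(z)-\max(0,z)|<\infty$. Then every $y\in\R^n$ equals $f(W)$ for some $W$.
\end{corollary}

The substantial part of our algorithm never reads the labels, so it can also serve as an initialization. The scaling of the output weights in \cite{OS} corresponds to $\|y\|=\sqrt{kn}$ in our normalization.

\begin{corollary}\label{cor:gd}
For almost every $X$ as in Theorem \ref{thm:main}, a randomized polynomial-time algorithm computes from $X$ alone, with probability at least $1/2$, a matrix $W_0$ with the following properties. The Jacobian $J_0$ of $f$ at $W_0$ has rank $n$. For every $y$ with $\|y\|\le\sqrt{kn}$, gradient descent on $\frac12\|f(W)-y\|^2$ from $W_0$ with step size $1/(k\|X\|^2)$ obeys
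\[
\|f(W_t)-y\|\le\Big(1-\frac{\sigma_{\min}^2(J_0)}{k\|X\|^2}\Big)^t\|y\|.
\]
\end{corollary}

The corollaries are proved in Appendix \ref{app:cor}. We do not prove that gradient descent from i.i.d.\ Gaussian weights reaches the threshold. Our constant $\mu_0$ is not explicit. We also give no bound on the size of the weights or on $\sigma_{\min}(J_0)$, so Corollary \ref{cor:gd} does not assert a polynomial number of iterations.

\section{The need for diverse data and data-dependent weights}
Three simple observations put these results in context.

\medskip\noindent\textbf{The parameter count is necessary.} The map $f:\R^{kd}\to\R^n$ is Lipschitz. If $kd<n$, its image has measure zero, whatever the inputs are.

\medskip\noindent\textbf{Other data have other thresholds.} Split $\R^d$ into $d/2$ orthogonal planes. In each plane place $N\ge2$ unit vectors at the angles $j\pi/N$, $0\le j<N$. These data are isotropic with $n/d=N/2$, and no two points are parallel. After positive rescaling, the points of one plane lie on a line, and on this line the network is piecewise linear with at most $k$ breakpoints. Labels with alternating signs therefore force $k\ge N-2=2n/d-2$. This example violates both incoherence and general position. We do not know whether general position alone suffices in high dimension.

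\medskip\noindent\textbf{Identically zero networks lose a factor of two.} Suppose that no preactivation vanishes on the data and that $f(x;W)=0$ for all $x\in\R^d$. Each hyperplane $w_\ell^\perp$ must be shared by at least two units, since otherwise $f$ has a kink there. Choose one normal $w$ for each of these at most $k/2$ hyperplanes. The columns of the Jacobian lie in the span of the columns of $X$ and of the matrices $\operatorname{diag}(\phi'(Xw))X$. Its rank is thus at most $(k/2+1)d$. To pass below $kd\approx2n$, we need a network that vanishes on the training set without vanishing identically.

\section{Prior art}
Baum \cite{Baum} showed that $O(n/d)$ threshold units fit binary labels on points in general position. See \cite{YSJ} for ReLU networks, and \cite{Dan} for classification of Gaussian data by gradient descent. For real labels, Bubeck, Eldan, Lee and Mikulincer \cite{BELM} use $4\lceil n/d\rceil$ ReLUs, and we apply their construction to a small leftover set. Zhang et al.\ \cite{ZZHSL} and Madden and Thrampoulidis \cite{MT} reach $kd\ge2n$ for non-polynomial analytic activations and generic data. On random data, the Jacobian at a random initialization has its smallest singular value bounded below once the number of parameters exceeds $n$ by a polylogarithmic factor \cite{MZ,BAM}.

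Building a solution from small increments that respect linearized constraints is familiar from discrepancy theory \cite{Ban,LM} and from spin glasses \cite{Sub}. Montanari and Subag \cite{MS,MS2} study algorithms and hardness for systems of random Gaussian equations, as a model of interpolation. The work closest to our walk is that of Montanari and Zhou \cite{MZh,MZh2}; the first of these papers also describes concurrent work by Huang, Sellke and Sun. For Gaussian data with $n/d$ fixed, they show that message passing can make the preactivations follow any controlled diffusion that respects a certain budget. Our Lemma \ref{lem:walk} is a statement of this type for deterministic data, with a different algorithm and proof. The choice of control that reaches the parameter count, the passage to exact interpolation, and the treatment of unbounded $n/d$ are, to our knowledge, new.

The link between mean curvature flow and steering a diffusion onto a target is due to Soner and Touzi \cite{ST} and to Buckdahn, Cardaliaguet and Quincampoix \cite{BCQ}. We use the regularized flow of Evans and Spruck \cite{ES}. The normalization of our covariances is that of the coherent potential approximation \cite{Sov}. Its justification is akin to results on the asymptotic freeness of deterministic delocalized matrices from random diagonal ones \cite{AF,Kun}, except that our diagonal entries are dependent.

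\section{Proofs}
\subsection{Preliminaries}
We first record the construction of \cite{Baum,BELM}, adapted to fixed output weights.

\begin{lemma}\label{lem:baum}
Let the inputs be in general position, and let $D\subset[n]$ with $|D|\le d-1$. Four units, two of each sign, can output any values $(r_i)_{i\in D}$ on $D$ and zero on the other inputs.
\end{lemma}
\begin{proof}
A generic vector $u$ orthogonal to the inputs in $D$ is orthogonal to no other input. Choose $a_\pm$ with $\ip{a_\pm}{x_i}=1+\max(0,\pm r_i)$ for $i\in D$. Take positive units with weights $Mu\pm a_+$ and negative units with weights $Mu\pm a_-$. On $D$ the output is $|\ip{a_+}{x_i}|-|\ip{a_-}{x_i}|=r_i$. For large $M$, the four preactivations at any other input share one sign, and the units cancel.
\end{proof}

The rest of the network consists of \emph{blocks}. A block has an even number $s\ge4$ of units. Its output weights, again denoted by $v$, are $1$ on the first half and $-1$ on the second. Let
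\[
E=\Big\{z\in\R^s:\ \sum_{\ell\le s/2}z_\ell=\sum_{\ell>s/2}z_\ell=0\Big\},\qquad q=\dim E=s-2,
\]
and let $P_E$ be the orthogonal projection onto $E$. For an offset $\tau\in\R$ and $z\in E$, define
\[
F_\tau(z)=v^T\phi(\tau\one+z),\qquad \nu_\tau(z)=P_E\big(v\odot\phi'(\tau\one+z)\big),
\]
with $\phi'(0)=0$. Call $z$ \emph{mixed} if $\tau\one+z$ has a positive and a negative entry in each half. In that case $\nu_\tau(z)$ has squared norm at least $1/2$ on each half. Let $\psi_\tau(z)=\min_\ell|\tau+z_\ell|$ if $z$ is mixed, and $\psi_\tau(z)=0$ otherwise. The function $\psi_\tau$ is $1$-Lipschitz. Since $v^T(\tau\one+z)=0$, we also have
\begin{equation}\label{eq:flat}
F_\tau(z)=0\quad\text{whenever}\quad\|z\|_\infty<|\tau|.
\end{equation}

Let $\Gamma$ be the group of coordinate permutations $U$ that preserve or swap the two halves. Put $\varsigma(U)=1$ in the first case and $\varsigma(U)=-1$ in the second. Then
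\[
F_\tau(Uz)=\varsigma(U)F_\tau(z),\qquad\nu_\tau(Uz)=\varsigma(U)U\nu_\tau(z),\qquad\psi_\tau(Uz)=\psi_\tau(z).
\]
A matrix that commutes with $\Gamma$ has one value on the diagonal, one value off the diagonal within halves, and one value across halves. Hence \emph{every operator on $E$ that commutes with $\Gamma$ is a multiple of the identity}.

Finally, let $R_s=\sqrt{2\log s}$, and let $\xi$ be a standard Gaussian vector in $E$. Put $\omega_s(0)=0$ and
\[
\omega_s(R)=\inf_{a>0}\Big\{\frac2{a^2}+4\,\Pro\Big(\max_{\ell\le s/2}\xi_\ell\le R+a\Big)\Big\}\qquad\text{for }R>0.
\]
As $s\to\infty$, the ratio $\max_{\ell\le s/2}\xi_\ell/R_s$ tends to $1$ in probability. Thus $\omega_s(cR_s)\to0$ for each fixed $c\in(0,1)$.

\subsection{Meta-theorem}
The next result says that one block can be made to vanish, with a Jacobian of full rank, on most of a set $S$ whose squared spectral norm is below $q$. The offsets and part (iii) are needed only when $\|X\|$ is large.

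\begin{theorem}[Meta-theorem for one block]\label{thm:block}
Fix an even $s\ge4$, numbers $\gamma,\delta\in(0,1)$, $B\ge1$ and $R\ge0$. There are $\rho>0$ and a randomized polynomial-time algorithm with the following property. Its input is a matrix $G$ with unit rows $g_1,\dots,g_m\in\R^d$, a set $S\subset[m]$ and offsets $\tau_i\in[-R,R]$ for $i\in S$, such that
\begin{equation}\label{eq:hyp}
\|G\|\le B,\qquad\sum_{i\in S}g_ig_i^T\preceq(1-\gamma)qI,\qquad\sum_{i\ne j}\ip{g_i}{g_j}^4\le\rho m .
\end{equation}
Its output consists of linear maps $H,H':\R^d\to E$ and a set $S'\subset S$ such that:
\begin{enumerate}
\item[(i)] For $i\in S'$ we have $F_{\tau_i}(H'g_i)=0$ and $\psi_{\tau_i}(H'g_i)>0$. The vectors $\nu_{\tau_i}(H'g_i)\otimes g_i$, $i\in S'$, are linearly independent.
\item[(ii)] $\E|S\setminus S'|\le\omega_s(R)|S|+\delta m+1$, and $\|H'-H\|_F^2\le\delta m$.
\item[(iii)] The expected number of $i\notin S$ with $\|Hg_i\|_\infty>R_s+2$ is at most $(e^{-R_s}+\delta)m$. For every fixed $x$ with $\|x\|\le1$ and every $t>0$, we have $\Pro(\|Hx\|_\infty>t)\le2se^{-\gamma t^2/2}$.
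\end{enumerate}
\end{theorem}

\subsection{Steering a single sample}
\begin{definition}
A \emph{rule} is a bounded Lipschitz map $p:E\to E$ with $p(Uz)=\varsigma(U)Up(z)$ for all $U\in\Gamma$. Given a random vector $Z\in E$ with a $\Gamma$-invariant law, the \emph{covariance of $p$ normalized by $Z$} is
\begin{equation}\label{eq:C}
C(z)=\frac{\big(I+p(z)p(z)^T\big)^{-1}}{1-\theta},\qquad\text{where}\quad\theta=\frac1q\,\E\frac{\|p(Z)\|^2}{1+\|p(Z)\|^2}\le\frac1q .
\end{equation}
The \emph{chain} of the rules $p_0,\dots,p_{N-1}$ is defined by $Z_0=0$ and
\[
Z_{t+1}=Z_t+N^{-1/2}C_t(Z_t)^{1/2}\xi_t .
\]
Here the $\xi_t$ are independent standard Gaussian vectors in $E$, and $C_t$ is the covariance of $p_t$ normalized by $Z_t$.
\end{definition}

By induction, each $Z_t$ has a $\Gamma$-invariant law. The operator $\E C(Z)$ commutes with $\Gamma$ and has trace $q$. We obtain the two properties on which the construction rests:
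\begin{equation}\label{eq:two}
\E C(Z)=I\qquad\text{and}\qquad C(z)\preceq\tfrac q{q-1}I .
\end{equation}
Moreover $\|C^{1/2}-I\|_F^2\le1+(q-1)\big(\sqrt{q/(q-1)}-1\big)^2\le2$. The standard Gaussian vector $\xi=N^{-1/2}\sum_t\xi_t$ therefore obeys $\E\|Z_N-\xi\|^2\le2$. It follows that, for every offset with $|\tau|\le R$,
\begin{equation}\label{eq:mixed}
\Pro(Z_N\text{ is not mixed})\le\omega_s(R).
\end{equation}
For $R>0$ this is Chebyshev's inequality together with a union bound over the two halves and the two signs. For $R=0$ it holds because $Z_N$ has a density on $E$ and each half sums to zero.

The following lemma is where mean curvature flow enters. It is proved in Appendix \ref{app:steer}.

\begin{lemma}[Steering]\label{lem:steer}
Let $\tau\in\R$ and $\eta\in(0,1)$. For all large $N$ there are piecewise linear rules $p_0,\dots,p_{N-1}$ whose chain obeys
\[
\Pro(|F_\tau(Z_N)|>\eta)\le\eta\qquad\text{and}\qquad\Pro(\dist(Z_N,\mathcal A)\le r)\le5r
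\]
for every $r\ge\eta$ and every affine subspace $\mathcal A\subset E$ of codimension two.
\end{lemma}

\subsection{Steering all samples at once}
In this subsection we consider an arbitrary sequence of inputs satisfying \eqref{eq:hyp} with $\rho\to0$. Constants and $o(\cdot)$ terms refer to this sequence. A random array $z=(z_1,\dots,z_m)\in E^m$ is always a function of a standard Gaussian vector $\xi$ of some dimension.

\begin{definition}
The array $z$ is \emph{tame} if for every $\epsilon>0$ there are a constant $L$ and $L$-Lipschitz maps $\Psi$ with $\E\|z-\Psi(\xi)\|^2\le\epsilon m$. It \emph{tracks} random vectors $Z^1,\dots,Z^m$ with $\Gamma$-invariant laws if it is tame and $\sum_id_{BL}(z_i,Z^i)=o(m)$.
\end{definition}

We identify linear maps $\R^d\to E$ with elements of $E\otimes\R^d$. If such a map $\Xi$ has the law $\mathcal N(0,\Sigma)$, then $\Xi g_i$ has covariance $\widehat C_i=(I\otimes g_i)^T\Sigma(I\otimes g_i)$. The next lemma exhibits one $\Sigma$ that gives most samples the covariance they ask for. It is proved in Appendix \ref{app:cov}.

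\begin{lemma}[Realizing the covariances]\label{lem:cov}
Let $z$ track $(Z^i)$. Let $p^i$ be rules with uniformly bounded suprema and Lipschitz constants, with $p^i=0$ for $i\notin S$. Let $C_i$ be the covariance of $p^i$ normalized by $Z^i$, evaluated at $z_i$. Define
\begin{equation}\label{eq:Sigma}
\Sigma^{-1}=I+\sum_{i=1}^m(C_i^{-1}-I)\otimes g_ig_i^T .
\end{equation}
Then $\Sigma^{-1}\succeq\gamma I$ for every value of $z$, and $\E\sum_i\|\widehat C_i-C_i\|_F^2=o(m)$.
\end{lemma}

We can now describe the walk. Fix $N$. Give each $i\in S$ a sequence of $N$ rules from a fixed finite list, and give each $i\notin S$ the zero rules. Let $Z^i_t$ and $C^i_t$ be the resulting chains and covariances. Starting from $H_0=0$, set
\begin{equation}\label{eq:walk}
H_{t+1}=H_t+N^{-1/2}\Sigma_t^{1/2}\xi_t,\qquad\Sigma_t^{-1}=I+\sum_i\big(C^i_t(H_tg_i)^{-1}-I\big)\otimes g_ig_i^T,
\end{equation}
where the $\xi_t$ are now independent standard Gaussian vectors in $E\otimes\R^d$. The next lemma is proved in Appendix \ref{app:walk}.

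\begin{lemma}[Tracking]\label{lem:walk}
For each $t\le N$, the array $(H_tg_i)_{i\le m}$ tracks $(Z^i_t)_{i\le m}$.
\end{lemma}

\subsection{Proof of the meta-theorem (Proof of Theorem \ref{thm:block})}
The algorithm will not depend on $\rho$. It therefore suffices to show that the conclusions eventually hold along any sequence of inputs with $\rho\to0$. Put
\[
\delta'=\delta/10,\qquad L_0^2=2/\delta',\qquad c^2=\gamma\delta'^3/L_0^2 .
\]
Choose $\beta\le1$ with $c_s\beta\le\delta'$, where $c_s$ is the constant in Step 1. Then choose $\eta\le\min(\beta,\delta')$ with $9B^2\eta^2\le\delta'c^2\beta^2$.

Round each $\tau_i$ to a grid of mesh $\eta/s$, which changes $F_{\tau_i}$ by at most $\eta$. Give sample $i\in S$ the rules that Lemma \ref{lem:steer} provides for its rounded offset, with a common $N$. Run \eqref{eq:walk} and set $H=H_N$, $z_i=Hg_i$ and $Z^i=Z^i_N$. We abbreviate $F_{\tau_i},\psi_{\tau_i},\nu_{\tau_i}$ to $F_i,\psi_i,\nu_i$.

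\medskip\noindent\textbf{Step 1: most samples end near a zero and away from the kinks.}
Suppose that $z$ is mixed, $|F_i(z)|\le2\eta$, and $|\tau_i+z_\ell|\le3\beta$ for some $\ell$. For a fixed sign pattern, $F_i$ is affine with gradient $\nu_i(z)$. This gradient is nonzero on both halves, while $P_Ee_\ell$ is supported on one half, so the two are linearly independent. Hence $z$ is within $O_s(\beta)$ of one of at most $s2^s$ affine subspaces of codimension two. By Lemma \ref{lem:steer} and \eqref{eq:mixed},
\[
\Pro\big(|F_i(Z^i)|>2\eta\ \text{ or }\ \psi_i(Z^i)<3\beta\big)\le\omega_s(R)+\eta+c_s\beta,
\]
where $c_s$ depends only on $s$. Let $S_0=\{i\in S:|F_i(z_i)|\le3\eta,\ \psi_i(z_i)\ge2\beta\}$. Lemma \ref{lem:walk}, applied to Lipschitz cutoffs, gives
\[
\E|S\setminus S_0|\le\omega_s(R)|S|+2\delta'm+o(m).
\]

\medskip\noindent\textbf{Step 2: the Jacobian has few small singular values.}
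Let $J$ be the matrix with rows $\nu_i(z_i)\otimes g_i$, $i\in S_0$. Apply Lemma \ref{lem:cov} to the rules
\[
p^i(z)=L_0\min\big(1,\psi_i(z)/\beta\big)\frac{\nu_i(z)}{\|\nu_i(z)\|},\qquad i\in S,
\]
taken to be zero where $\psi_i=0$. They are Lipschitz because $\psi_i$ vanishes wherever $\nu_i$ jumps. Write $p_i=p^i(z_i)$, so that $C_i^{-1}-I=(1-\theta_i)p_ip_i^T-\theta_iI$ with $\theta_i\le1/q$. Let $A$ have the rows $(1-\theta_i)^{1/2}p_i\otimes g_i$, $i\in S_0$. By \eqref{eq:hyp} we have $\Sigma^{-1}\succeq\gamma I+A^TA$. The $|S_0|$ eigenvalues $\lambda_j$ of $AA^T$ therefore obey
\[
\sum_j\frac{\lambda_j}{\gamma+\lambda_j}\ge\tr(A\Sigma A^T)=\sum_{i\in S_0}(1-\theta_i)p_i^T\widehat C_ip_i=\frac{L_0^2}{1+L_0^2}|S_0|+o(m),
\]
where the error is $o(m)$ in $L^1$. So the expected number of $\lambda_j$ below $\gamma$ is at most $2m/L_0^2+o(m)$. Since $\|\nu_i(z_i)\|\ge1$ on $S_0$, we have $J^TJ\succeq A^TA/L_0^2$. In expectation, at most $\delta'm+o(m)$ eigenvalues of $JJ^T$ thus lie below $\gamma/L_0^2$.

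\medskip\noindent\textbf{Step 3: selecting well-conditioned rows.}
We use restricted invertibility in the form proved by Spielman and Srivastava \cite{SS}. If $P$ is an orthogonal projection of rank $r$ in $\R^{m_0}$, one can find in polynomial time a set of at least $\lfloor(1-\delta')^2r\rfloor$ coordinates such that $\|Pa\|^2\ge\delta'^2(r/m_0)\|a\|^2$ for all $a$ supported on it.

Let $P$ project onto the eigenvectors of $JJ^T$ with eigenvalue at least $\gamma/L_0^2$. Let $S_1\subset S_0$ be the resulting set, or let $S_1=\emptyset$ if $r<\delta'm$. The rows of $J$ indexed by $S_1$ form a matrix $J_1$ with $J_1J_1^T\succeq c^2I$, and
\[
\E|S_0\setminus S_1|\le3\delta'm+1+o(m).
\]

\medskip\noindent\textbf{Step 4: making the zeros exact.}
Set $H'=H-J_1^T(J_1J_1^T)^{-1}(F_i(z_i))_{i\in S_1}$. Then $\|H'-H\|_F^2\le9\eta^2m/c^2\le\delta m$. Let $S'$ consist of those $i\in S_1$ with $\|(H'-H)g_i\|\le\beta$. We have
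\[
|S_1\setminus S'|\le B^2\|H'-H\|_F^2/\beta^2\le\delta'm .
\]
For $i\in S'$ no preactivation changes sign. The linearization of $F_i$ is then exact, so $F_i(H'g_i)=0$, and $\nu_i$ is unchanged. This proves (i). Adding the losses from Steps 1, 3 and 4 proves (ii).

For $i\notin S$, the vector $Z^i$ is standard Gaussian in $E$, so $\Pro(\|Z^i\|_\infty>R_s+1)\le se^{-(R_s+1)^2/2}\le e^{-R_s}$. Lemma \ref{lem:walk} now gives the first part of (iii). For the second part, each coordinate of $Hx$ is a sum of $N$ conditionally centered Gaussian variables of variance at most $1/(\gamma N)$. \qed

\subsection{Proof of Theorem \ref{thm:main} for bounded spectral norm}\label{sec:bounded}
Write $\alpha=\|X\|^2$ and $\mu=\mu(X)$. We have $n\le\alpha d$. Gershgorin's theorem gives $\alpha\le1+n\mu$. Applied to the singular Gram matrix of $d+1$ inputs, it also gives $d\ge1/\mu$.

Suppose that $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(\eps)$ is fixed in the next subsection. Let $s$ be the least even integer with $s\ge(1+\eps)\alpha+2$. Then $4\le s\le k-4$, and $s$ takes finitely many values. Apply Theorem \ref{thm:block} with
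\[
G=X,\quad S=[n],\quad R=0,\quad B=\sqrt{\alpha_0},\quad1-\gamma=\frac1{1+\eps},\quad\delta=\frac1{8\alpha_0}.
\]
Its hypotheses hold for small $\mu$, since $\sum_{i\ne j}\ip{x_i}{x_j}^4\le\mu^2\alpha n$. By Markov's inequality, with probability at least $1/2$ at most $d/4+2\le d-1$ inputs lie outside $S'$.

Give the block the weights $MH'+\Omega$, where $\Omega:\R^d\to E$. For large $M$, its output at $i\in S'$ is $\ip{\nu_0(H'g_i)}{\Omega g_i}$. By part (i), we can choose $\Omega$ so that these outputs are the labels. Lemma \ref{lem:baum} corrects the remaining inputs with four more units. Unused units are arranged in cancelling pairs.

\subsection{Proof of Theorem \ref{thm:main} for large spectral norm}\label{sec:large}
We cut the data into thin random slabs and assign one block to each. Let
\[
\delta=\eps/168,\qquad\Lambda=\sqrt{8/\delta},\qquad\chi(t)=\big(1+\max(0,|t|-1)/\delta\big)^{-2}.
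\]
Then $\int\chi=2(1+\delta)$, the function $\log\chi$ is Lipschitz, and $\chi(t)\ge\delta^2/t^2$ for $|t|\ge1$. Let $s_0$ be a large constant depending on $\delta$. In this subsection and in Appendix \ref{app:slab}, $o(\cdot)$ refers to the limit $\mu\to0$, $\alpha\to\infty$ with $\delta$ and $s_0$ fixed, and it is uniform over the slabs. Making these terms small determines $\alpha_0$ and an upper bound on $\mu_0$.

\medskip\noindent\textbf{Step 1: the slabs.}
Let $\pi_1=s_0/\alpha$, and define $\Delta$ by $\Pro(|\mathcal N(0,1)|\le\Delta)=\pi_1$. Draw independent vectors $a_b\sim\mathcal N(0,I_d)$ for $b=1,\dots,b_*$, where $b_*$ is the least integer with $(1-\pi_1)^{b_*}\le\delta$. Let $\cU_b$ be the set of $i$ with $|\ip{a_{b'}}{x_i}|>\Delta$ for all $b'<b$. Put
\[
\pi_b=\pi_1(1-\pi_1)^{b-1},\qquad\sigma_b=\pi_b\alpha\in[\delta s_0,s_0].
\]
Note that $\sum_b\pi_b\le1$ and $n\pi_b\ge\delta s_0/(2\mu)\to\infty$.

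Fix $b$, and write $\sigma=\sigma_b$ and
\[
t_i=\ip{a_b}{x_i}/\Delta,\qquad\chi_i=1_{\{i\in\cU_b\}}\chi(t_i),\qquad Q=\sum_i\chi_ix_ix_i^T,\qquad S^+=\{i\in\cU_b:|t_i|\le\Lambda\}.
\]
We have $\E|S^+|\le\Lambda n\pi_b$. The mean $\E\chi_i=(1+\delta+o(1))\pi_b$ does not depend on $i$, so $\E Q\preceq(1+2\delta)\sigma I$.

For $i\ne j$, the joint density of $\ip{a_b}{x_i}$ and $\ip{a_b}{x_j}$ is at most $(2\pi)^{-1}(1-\mu^2)^{-1/2}$. Hence
\[
\E\chi(t_i)\chi(t_j)\le(1+o(1))\big(\E\chi(t_i)\big)^2,\qquad\Pro(i,j\in\cU_b)\le\big((1-\pi_1)^2+o(\pi_1^2)\big)^{b-1}.
\]
As $b=O(1/\pi_1)$, these bounds give $\Cov(\chi_i,\chi_j)\le o(\pi_b^2)$. Therefore
\begin{equation}\label{eq:Q}
\E\|Q-\E Q\|_F^2=\sum_{i,j}\Cov(\chi_i,\chi_j)\ip{x_i}{x_j}^2\le n\E\chi_1+o(\pi_b^2)\,n\alpha\le2n\pi_b .
\end{equation}

\medskip\noindent\textbf{Step 2: trimming the spectrum.}
Let $h$ equal $1$ on $[0,(1+3\delta)\sigma]$, vanish beyond $(1+4\delta)\sigma$, and be linear in between. Put $\bar x_i=h(Q)x_i$, so that
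\begin{equation}\label{eq:trim}
\sum_i\chi_i\bar x_i\bar x_i^T=Qh^2(Q)\preceq(1+4\delta)\sigma I .
\end{equation}
A unit eigenvector $u$ of $Q$ with eigenvalue $\lambda>(1+3\delta)\sigma$ has $u^T(Q-\E Q)u\ge\delta\lambda/2$. The sum of all such eigenvalues is thus at most $4\|Q-\E Q\|_F^2/(\delta^2\sigma)$, and this sum bounds $\sum_i\chi_i(1-\|\bar x_i\|^2)$.

We \emph{discard} each $i\in S^+$ with $\|\bar x_i\|^2<1-\delta$. By \eqref{eq:Q}, the expected number of these is at most $8n\pi_b/(\delta^3\sigma\chi(\Lambda))$, which is at most $\delta n\pi_b$ for large $s_0$. Trimming might in principle create correlations between the points. The next lemma, proved in Appendix \ref{app:slab}, rules this out.

\begin{lemma}\label{lem:slab}
$\E\sum_{i,j\in S^+,\,i\ne j}\ip{\bar x_i}{\bar x_j}^4=o(n\pi_b)$.
\end{lemma}

\noindent\textbf{Step 3: the block.}
Let $s$ be the least even integer with $(1-\delta)^2(s-2)\ge(1+4\delta)\sigma$. For large $s_0$ we have $\delta s_0\le s\le(1+8\delta)\sigma$. Put $R'=(1-\delta)R_s$. Apply Theorem \ref{thm:block} to the $m$ remaining points of $S^+$, with
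\[
g_i=\frac{\bar x_i}{\|\bar x_i\|},\qquad S=\{i:|t_i|\le1\},\qquad\tau_i=\frac{R't_i}{\|\bar x_i\|},\qquad R=\sqrt{1-\delta}\,R_s,\qquad\gamma=\delta,
\]
and with an accuracy $\delta_1$ that is small depending on $\delta$ and $s_0$. The first two conditions in \eqref{eq:hyp} follow from \eqref{eq:trim}, with a constant $B$. Only finitely many values of $s$ occur, so a single $\rho$ serves all the slabs.

If the third condition in \eqref{eq:hyp} fails, we omit the block and discard its $m$ points. In that case $m\le\rho^{-1}\sum_{i\ne j}\ip{g_i}{g_j}^4$, so by Lemma \ref{lem:slab} the expected loss is $o(n\pi_b)$. Otherwise we discard $S\setminus S'$. For large $s_0$ and small $\delta_1$, these two losses total at most $\delta n\pi_b$ in expectation.

The block has the base weights $W_b=R'\Delta^{-1}\one a_b^T+H'h(Q)$. Its preactivations at $x_i$ are $R't_i\one+H'\bar x_i$.

\medskip\noindent\textbf{Step 4: the block is silent on later slabs.}
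We discard each $i\in\cU_{b+1}$ for which
\begin{equation}\label{eq:silent}
\|H\bar x_i\|_\infty\le(R'-1)|t_i|\qquad\text{and}\qquad\|(H'-H)\bar x_i\|<|t_i|
\end{equation}
do not both hold. We bound the expected number of newly discarded points, taking first $s_0$ large and then $\delta_1$ small. We use that the density of $t_i$ is at most $\pi_1/2$ outside $[-1,1]$.
\begin{itemize}
\item On average, at most $3\delta n\pi_b$ points of $\cU_b$ have $1<|t_i|\le1+3\delta$.
\item If $1+3\delta<|t_i|\le\Lambda$, then $(R'-1)|t_i|\ge R_s+2$. By part (iii), the first condition fails for at most $(e^{-R_s}+\delta_1)\Lambda n\pi_b\le\delta n\pi_b$ such points.
\item If $|t_i|>\Lambda$, then part (iii) and $R'-1\ge R_s/2$ show that the first condition fails with conditional probability at most $2s^{1-\delta t_i^2/4}\le2s^{-\delta t_i^2/8}$. The total is at most $2n\pi_b\int_\Lambda^\infty s^{-\delta t^2/8}\,dt\le\delta n\pi_b$.
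\item The second condition fails for at most $\delta^{-2}\sum_i\chi_i\|(H'-H)\bar x_i\|^2$ points. By \eqref{eq:trim} and part (ii) this is at most $2\delta^{-2}\sigma\delta_1m$, which has mean at most $\delta n\pi_b$.
\end{itemize}

\medskip\noindent\textbf{Step 5: assembling the network.}
Finally we discard $\cU_{b_*+1}$. The expected total number of discarded points is at most $8\delta n\sum_b\pi_b+\delta n\le10\delta n$. With probability at least $1/2$, there are at most $20\delta n$ of them.

Let $I_b$ be the set of points of $\cU_b\setminus\cU_{b+1}$ that were never discarded. Omit the blocks with $I_b=\emptyset$. Give block $b$ the weights $M_bW_b+\Omega_bh(Q)$, where $\Omega_b:\R^d\to E$. Once $M_b$ is large relative to $\Omega_b$, this block outputs zero on every $I_{b'}$ with $b'>b$, by \eqref{eq:silent} and \eqref{eq:flat}. At $i\in I_b$ it outputs $\|\bar x_i\|\ip{\nu_{\tau_i}(H'g_i)}{\Omega_bg_i}$, and by part (i) these values can be prescribed freely.

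Choosing $\Omega_b$ and $M_b$ in the order $b=b_*,\dots,1$ therefore fits the labels on $\bigcup_bI_b$. Lemma \ref{lem:baum} then corrects the discarded points in groups of at most $d-1$. The number of units used is at most
\[
(1+8\delta)\sum_b\sigma_b+4\Big\lceil\frac{20\delta n}{d-1}\Big\rceil\le(1+168\delta)\alpha+4\le k .
\]
Half of them have each sign, and the unused units are arranged in cancelling pairs. There are $O(\alpha)$ blocks, and each takes polynomial time. \qed

\appendix
\section{Steering by mean curvature flow (Proof of Lemma \ref{lem:steer})}\label{app:steer}
We use the following result of Evans and Spruck \cite[Section 4]{ES}. For $\lambda\in(0,1)$ and $\widetilde F\in C_c^\infty(E)$, the regularized level-set equation
\begin{equation}\label{eq:mcf}
\partial_ru=\frac12\tr\Big[\Big(I-\frac{\nabla u\nabla u^T}{\lambda^2+\|\nabla u\|^2}\Big)\nabla^2u\Big],\qquad u(0,\cdot)=\widetilde F,
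\end{equation}
has a unique smooth bounded solution on $[0,\infty)\times E$.

\medskip\noindent\textbf{The diffusion.}
By Doob's inequality there is a ball $\mathcal B$ centered at $0$ with the following property: every continuous martingale that starts at $0$ and has covariance rate at most $I$ stays in $\mathcal B$ until time $2$ with probability at least $1-\eta/8$. Choose $\widetilde F\in C_c^\infty(E)$ within $\eta/4$ of $F_\tau$ on $\mathcal B$. Averaging over $\Gamma$ with the signs $\varsigma$, we may assume $\widetilde F(Uz)=\varsigma(U)\widetilde F(z)$. Solve \eqref{eq:mcf} with $\lambda^2=\eta^3/256$. By uniqueness, $u(r,Uz)=\varsigma(U)u(r,z)$. In particular,
\[
u(r,0)=0\quad\text{for all }r .
\]
Let $p(r,z)$ be $\nabla u(r,z)/\lambda$ multiplied by a smooth, compactly supported radial function that equals $1$ on $\mathcal B$. Each $p(r,\cdot)$ is a rule, and $p$ is bounded and Lipschitz on $[0,2]\times E$. For $T\in[1,2]$ and a standard Brownian motion $(B_r)$ in $E$, let
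\[
dY_r=A_r^{1/2}dB_r,\qquad Y_0=0,\qquad A_r=(I+pp^T)^{-1}\quad\text{with }p=p(T-r,Y_r).
\]
By It\^o's formula and \eqref{eq:mcf}, the process $u(T-r,Y_r)$, stopped when $Y$ leaves $\mathcal B$, is a martingale that starts at $0$. Its quadratic variation grows at rate $\lambda^2\|p\|^2/(1+\|p\|^2)\le\lambda^2$. Hence
\begin{equation}\label{eq:hit}
\Pro(|F_\tau(Y_T)|>\eta/2)\le\eta/8+32\lambda^2/\eta^2=\eta/4 .
\end{equation}

\medskip\noindent\textbf{Anti-concentration.}
Write $\mathcal A=\{y:\Pi(y-y_0)=0\}$, where $\Pi$ is an orthogonal projection of rank two. For $r_0>0$, let
\[
\kappa=T-r+r_0^2,\qquad w=\Pi(y-y_0),\qquad\Phi(r,y)=\kappa^{-1/2}e^{-\|w\|^2/(2\kappa)} .
\]
Since $A_r\preceq I$ and $\tr(\Pi A_r)\ge1$, the drift of $\Phi(r,Y_r)$ is
\[
\Phi\cdot\Big(\frac{1-\tr(\Pi A_r)}{2\kappa}+\frac{w^TA_rw-\|w\|^2}{2\kappa^2}\Big)\le0 .
\]
Thus $\E\Phi(T,Y_T)\le\Phi(0,0)\le1$, and Markov's inequality gives
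\begin{equation}\label{eq:anti}
\Pro(\dist(Y_T,\mathcal A)\le r_0)\le\sqrt e\,r_0 .
\end{equation}

\medskip\noindent\textbf{Normalization and discretization.}
Let $\theta(r)=1-\E\tr A_r/q\in[0,1/2]$. The integral $\int_0^T(1-\theta(r))\,dr$ depends continuously on $T$. It is at most $1$ for $T=1$ and at least $1$ for $T=2$, so we can choose $T$ to make it equal to $1$.

In the time variable $t=\int_0^r(1-\theta)\in[0,1]$, the process $Y$ has covariance rate $A_r/(1-\theta(r))$, which is \eqref{eq:C}. The chain of the rules $p(T-r,\cdot)$ sampled at the times $t=j/N$ is the Euler scheme of this equation. Its coefficient is bounded and is Lipschitz in time, in the state and in $\theta$, and $\theta$ is the mean of a Lipschitz function of the state. By Gronwall's inequality, $Z_N\to Y_T$ in $L^2$ under the natural coupling.

For fixed $N$, the vector $Z_N$ depends continuously on the rules in the uniform norm. So we may replace the rules by piecewise linear approximations with finitely many pieces, symmetrized over $\Gamma$. For large $N$, the first claim now follows from \eqref{eq:hit}. We may also assume $\Pro(\|Z_N-Y_T\|>\eta)\le\eta$. For $r\ge\eta$, \eqref{eq:anti} then bounds the second probability by $2\sqrt e\,r+\eta\le5r$. \qed

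\section{Realizing the covariances (Proof of Lemma \ref{lem:cov})}\label{app:cov}
We start with the lemma through which incoherence enters.

\begin{lemma}\label{lem:words}
Fix $r\ge0$ and $L$. Let $K$ be a deterministic $m\times m$ matrix with $\|K\|\le L$ and $\sum_{i,j}K_{ij}^4=o(m)$. Let $D_1,\dots,D_r$ be diagonal matrices whose diagonals are $L$-Lipschitz $\R^m$-valued functions of a standard Gaussian vector $\xi$. Assume $\|D_a\|\le L$ and $\E D_a=0$. Then the word $M=KD_1K\cdots D_rK$ obeys $\E\sum_{i,j}M_{ij}^4=o(m)$.
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is the hypothesis. For each $a\le r$, write $M=A_aD_aB_a$, where $A_a$ and $B_a$ are shorter words. Then $\nabla M_{ij}=\sum_{a,l}(A_a)_{il}(B_a)_{lj}\nabla(D_a)_{ll}$, so
\[
\|\nabla M_{ij}\|^2\le rL^2\sum_a\big(A_a^{\odot2}B_a^{\odot2}\big)_{ij} .
\]
We have $\|A_a^{\odot2}\|\le\|A_a\|^2=O(1)$. The Gaussian Poincar\'e inequality in $L^4$ now gives
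\[
\sum_{i,j}\E(M_{ij}-\E M_{ij})^4\le O(1)\sum_a\E\|B_a^{\odot2}\|_F^2=o(m).
\]
The entries of $M$ are bounded, so it remains to show that $\|\E M\|_F^2=o(m)$.

Write $M=M'D_rK$. Then $\E M=VK$, where $V_{ij}=\Cov(M'_{ij},(D_r)_{jj})$. Recall the identity $\Cov(\varphi_1(\xi),\varphi_2(\xi))=\E\ip{\nabla\varphi_1(\xi)}{\nabla\varphi_2(\xi')}$, in which $\xi'$ is a copy of $\xi$ whose correlation with $\xi$ is drawn uniformly from $[0,1]$. Writing $M'=A_aD_aB_a'$ for $a<r$, we obtain
\[
V=\E\sum_{a<r}A_a(B_a'\odot\Theta_a),\qquad(\Theta_a)_{lj}=\ip{\nabla(D_a)_{ll}(\xi)}{\nabla(D_r)_{jj}(\xi')} .
\]
Since $\|\Theta_a\|\le L^2$, we have $\sum_{l,j}(\Theta_a)_{lj}^4\le L^8m$. By the Cauchy--Schwarz inequality and the induction hypothesis,
\[
\E\|B_a'\odot\Theta_a\|_F^2\le L^4\sqrt m\,\Big(\E\sum_{l,j}(B_a')_{lj}^4\Big)^{1/2}=o(m).\qedhere
\]
\end{proof}

We now prove Lemma \ref{lem:cov}. By \eqref{eq:two}, $C_i^{-1}-I\succeq-I/q$ for $i\in S$, while $C_i=I$ for $i\notin S$. Together with \eqref{eq:hyp}, this gives $\Sigma^{-1}\succeq\gamma I$.

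Let $\cG$ be the map $H\mapsto(Hg_i)_{i\le m}$. Then $\cG\cG^T=I+\cK$, where $\cK=I\otimes K$ and $K=GG^T-I$. Let $\cC$ be block diagonal with blocks $C_i$, and put $\cD=\cC^{-1}-I$ and $\cT=I-\cC$. We have $\Sigma^{-1}=I+\cG^T\cD\cG$ and $I+\cD(I+\cK)=\cC^{-1}(I+\cT\cK)$. Therefore
\begin{equation}\label{eq:res}
\cG\Sigma\cG^T=(I+\cK)(I+\cT\cK)^{-1}\cC=\cC+\cC\,\cR(1)\,\cC,\qquad\text{where}\quad\cR(\lambda)=\cK(I+\lambda\cT\cK)^{-1}.
\end{equation}
The diagonal blocks of the left side are the $\widehat C_i$. So it suffices to show that $\E\sum_i\|\cR(1)_{ii}\|_F^2=o(m)$.

For $\lambda\in[0,1]$, the blocks of $I-\lambda\cT$ are convex combinations of $I$ and $C_i$. They are bounded below by a positive constant, are at most $\frac q{q-1}I$, and equal $I$ outside $S$. Applying \eqref{eq:res} with $I-\lambda\cT$ in place of $\cC$ shows that $\cR(\lambda)$ exists and has norm $O(1)$. The identity
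\[
\cR(\lambda+\zeta)=\cR(\lambda)\big(I+\zeta\cT\cR(\lambda)\big)^{-1}
\]
extends this bound to a fixed complex neighborhood of $[0,1]$. On that neighborhood, the maps $\lambda\mapsto m^{-1/2}(\cR(\lambda)_{ii})_{i\le m}$ are holomorphic and uniformly bounded, with values in the Hilbert space of square integrable random arrays. Pair each of them with the unit vector in the direction of its value at $1$. By Montel's theorem, the values at $1$ tend to zero provided that every Taylor coefficient at $0$ does.

Up to sign and the factor $m^{-1/2}$, the $r$th coefficient consists of the diagonal blocks of $\cK(\cT\cK)^r$. By \eqref{eq:two} and tracking, $\|\E\cT\|_F^2=o(m)$. Given $\epsilon>0$, replace $z$ by its Lipschitz approximation $\Psi(\xi)$, and subtract the mean from the resulting $\cT$. All spectral norms remain bounded independently of $\epsilon$. So this changes $\cK(\cT\cK)^r$ by $O(\epsilon m)+o(m)$ in expected squared Frobenius norm.

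After the replacement, we expand in a basis of $E$. Each of the $q^2$ components is a sum of boundedly many words $M$ as in Lemma \ref{lem:words}, and
\[
\E\sum_iM_{ii}^2\le\Big(m\,\E\sum_iM_{ii}^4\Big)^{1/2}=o(m).
\]
Since $\epsilon$ is arbitrary, the coefficient tends to zero. \qed

\section{Tracking (Proof of Lemma \ref{lem:walk})}\label{app:walk}
The claim is trivial for $t=0$. Assume it for $t$, and put $z_i=H_tg_i$. We use the notation of Appendix \ref{app:cov}.

\medskip\noindent\textbf{Marginals.}
Given the past, $H_{t+1}g_i$ is Gaussian with mean $z_i$ and covariance $\widehat C_i/N$. Since $C_i$ is bounded below, $\|\widehat C_i^{1/2}-C_i^{1/2}\|_F=O(\|\widehat C_i-C_i\|_F)$. If $\varphi$ is $1$-Lipschitz with $|\varphi|\le1$, then $z\mapsto\E\varphi(z+N^{-1/2}C^i_t(z)^{1/2}\xi)$ is bounded by $1$ and is $O(1)$-Lipschitz. Hence
\[
d_{BL}(H_{t+1}g_i,Z^i_{t+1})\le O(1)\big(d_{BL}(z_i,Z^i_t)+\E\|\widehat C_i-C_i\|_F\big).
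\]
By the induction hypothesis and Lemma \ref{lem:cov}, the sum over $i$ is $o(m)$.

\medskip\noindent\textbf{Tameness.}
Tameness is preserved by sums and by deterministic linear maps of bounded norm, so it suffices to treat $\cG\Sigma_t^{1/2}\xi_t$. The spectrum of $\cG^T\cD\cG$ lies in a fixed compact subinterval of $(-1,\infty)$. Approximate $(1+x)^{-1/2}$ on this interval within $\epsilon$ by a polynomial. This approximates $\cG\Sigma_t^{1/2}\xi_t$, with mean squared error at most $\epsilon^2qm$, by a linear combination of the arrays
\[
y^{(j)}=(\cG\cG^T\cD)^j\cG\xi_t .
\]
The array $y^{(0)}$ is tame. Suppose that $y=y^{(j)}$ is tame. Given the past, each $y_i$ is centered Gaussian with bounded covariance. Projecting every $y_i$ onto a large fixed ball therefore changes $y$ by an arbitrarily small multiple of $m$ in mean square. After this projection, $(\cD y)_i$ is a Lipschitz function of the pair $(z_i,y_i)$. Since $z$ and $y$ are tame, so is $\cD y$, and hence so is $y^{(j+1)}$. \qed

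\section{Incoherence after trimming (Proof of Lemma \ref{lem:slab})}\label{app:slab}
We must bound the off-diagonal entries $x_i^Th^2(Q)x_j$. Recall that $\chi_i\ge\chi(\Lambda)$ on $S^+$.

By the Stone--Weierstrass theorem, $h^2$ can be approximated within $\epsilon$ on $[0,\infty)$ by a linear combination of functions $(x+\lambda)^{-1}$ with $\lambda>0$. By scaling, this can be done uniformly in $\sigma\in[\delta s_0,s_0]$. The error contributes at most $\epsilon^4\chi(\Lambda)^{-2}\|Q\|_F^2$ to the sum of fourth powers, and $\E\|Q\|_F^2=O(n\pi_b)$ by \eqref{eq:Q}. So it suffices to treat $\cR=(Q+\lambda I)^{-1}$, with $\lambda$ bounded above and below by positive constants.

Condition on $\cU_b$. Let $\cR_j=(Q-\chi_jx_jx_j^T+\lambda I)^{-1}$. By the Sherman--Morrison formula, $\cR_jx_j=c_j\cR x_j$ with $1\le c_j\le1+1/\lambda$. It is thus enough to prove that
\[
\E\sum_j1_{\{|t_j|\le\Lambda\}}V_j=o(n\pi_1),\qquad\text{where}\quad V_j=\sum_{i\ne j}\chi_i(x_i^T\cR_jx_j)^4 .
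\]
The idea is that $x_j$ can be moved out of the slab while hardly changing $V_j$, and that few of the $V_j$ can be large.

Fix $T\ge\Lambda$. Change $a_b$ by a multiple of $x_j$ in such a way that $|t_j|\le T$ both before and after, and mark the new quantities with primes. Every other $t_i$ changes by at most $2T\mu$. Since $\log\chi$ is Lipschitz, $\chi_i'=(1+o(1))\chi_i$ uniformly over $i\ne j$. So $(\cR_j')^{-1}$ lies between $(1\pm o(1))\cR_j^{-1}$ in the semidefinite order. The vector $w=(\cR_j-\cR_j')x_j$ then obeys
\[
\sum_{i\ne j}\chi_i\ip{x_i}{w}^2+\lambda\|w\|^2=w^T\cR_j^{-1}w=o(1).
\]
It follows that $V_j\le9V_j'+o(1)$. Given the component of $a_b$ orthogonal to $x_j$, the density of $t_j$ is constant on $[-T,T]$ up to a factor $1+o(1)$. Averaging over the new value of $t_j$ gives
\begin{equation}\label{eq:toggle}
\E\big[1_{\{|t_j|\le\Lambda\}}V_j\big]\le\frac{10\Lambda}T\,\E\big[1_{\{|t_j|\le T\}}V_j\big]+o(\pi_1).
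\end{equation}

Next, let $\mathcal J=\{j:|t_j|\le T\}$ and $\|u\|\le1$. Let $\mathcal J_1$ be the set of $j\in\mathcal J$ with $\ip u{x_j}^2>2\mu$. By Gershgorin's theorem,
\[
\sum_{j\in\mathcal J_1}\ip u{x_j}^2\le1+\mu|\mathcal J_1|\le1+\frac12\sum_{j\in\mathcal J_1}\ip u{x_j}^2 .
\]
Consequently $\sum_{j\in\mathcal J}\ip u{x_j}^4\le2+2\mu\sum_{j\in\mathcal J}\ip u{x_j}^2$. Apply this to $u=\lambda\cR x_i$, multiply by $\chi_i$ and sum over $i$. Since $\|\cR Q\cR\|\le1/\lambda$, we obtain
\[
\sum_{j\in\mathcal J}V_j\le O(1)\Big(\sum_i\chi_i+\mu|\mathcal J|\Big).
\]
The right side has mean $O((1+\mu T)n\pi_1)$. Summing \eqref{eq:toggle} over $j$ therefore gives the bound $O(n\pi_1/T)+o(n\pi_1)$, with an implied constant independent of $T$. Since $T$ is arbitrary, the proof is complete. \qed

\section{Proofs of the corollaries}\label{app:cor}
\noindent\textbf{Proof of Corollary \ref{cor:random}.}
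General position holds almost surely, and with high probability $\mu(X)=O(\sqrt{\log n/d})=o(1)$. If $n/d$ exceeds a large constant depending on $\eps$, then $\|X\|^2\le(1+\eps/3)n/d$ with high probability \cite[Theorem 4.6.1]{Ver}.

Otherwise, multiply the inputs by independent radii to obtain a standard Gaussian matrix $\widetilde X$, and take $A=(\widetilde X^T\widetilde X)^{-1/2}$. The Gram matrix of the rows of $\widetilde XA$ is a uniformly random projection of rank $d$ in $\R^n$. By concentration on the sphere, its entries are all within $O(\sqrt{\log n/n})$ of those of $\frac dnI$ with high probability. After normalization, the transformed data have coherence $o(1)$ and squared spectral norm at most $(1+o(1))n/d$. In both cases we apply Theorem \ref{thm:main} with $\eps/3$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:smooth}.}
Fix a successful run of the label-independent part of the algorithm. The labels enter Sections \ref{sec:bounded} and \ref{sec:large} and Lemma \ref{lem:baum} only through linear systems and scale factors $M$. Solve the systems by pseudoinverses. Take each $M$ to be a large constant times one plus the norm of the values to be fitted. This gives a continuous map $y\mapsto W(y)$ at which the ReLU network outputs $y$.

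For the activation $\phi$, the error $e(y)=f(W(y))-y$ is continuous and bounded. By Brouwer's theorem, the map $y'\mapsto y-e(y')$ has a fixed point. At this point $f(W(y'))=y$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:gd}.}
Call a network $W$ an \emph{anchor} for a nonempty set $\mathcal I\subset[n]$ if, on $\mathcal I$, its output is zero, its preactivations are nonzero, and its Jacobian $J_{\mathcal I}$ has full row rank. Small perturbations within $\ker J_{\mathcal I}$ preserve this property.

We claim that for almost every $X$, a generic such perturbation makes the preactivations nonzero on all inputs. Otherwise, some $e_\ell\otimes x_i$ with $i\notin\mathcal I$ lies in the row space of $J_{\mathcal I}$. There are finitely many choices of $\mathcal I$ and of the activation pattern, and for each choice this row space does not depend on $x_i$. So for almost every $X$ it must then contain all of $e_\ell\otimes\R^d$. Since $W\in\ker J_{\mathcal I}$ by homogeneity, this forces $w_\ell=0$, a contradiction.

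Now assemble the network as in Sections \ref{sec:bounded} and \ref{sec:large}, with zero labels. Add one block, or one group of four units, at a time, and perturb after each addition. Each new piece has parameters ($\Omega_b$ or $a_+$) whose Jacobian columns vanish on the points already fitted and have full row rank on the new points. By induction we obtain an anchor for $[n]$. Unused units are added in generic cancelling pairs.

Rescale this anchor so that all preactivations exceed $\sqrt{kn}/\sigma_{\min}(J_0)$ in absolute value, and call the result $W_0$. Since $\|J_0\|^2\le k\|X\|^2$, gradient descent on the linearized loss converges at the stated rate, and it stays within $\|y\|/\sigma_{\min}(J_0)$ of $W_0$. On that ball the network coincides with its linearization. \qed

\end{document}
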